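# When the local scale is not the rate: estimating the period of a rough signal in the drift of a diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract:** A diffusion observed on $[0,n]$ carries in its drift a periodic signal of known shape and unknown period. Höpfner and Kutoyants obtained the local scales $n^{-3/2}$ for smooth signals and $n^{-2}$ for signals with jumps. Every square integrable signal has a local scale, determined by the moduli of its Fourier coefficients. We find out how far this scale remains the rate of estimation. The coefficients of the diffusion are Lipschitz, the diffusion coefficient is bounded away from $0$ and $\infty$, and the period ranges over a compact interval.

For signals of $L^2$-smoothness $\frac13$ the local scale is attained, up to a logarithmic factor in the information. The exponent $\frac13$ is sharp. In general, suppose that along a sequence of observation times the local scale is $n^{-\beta+o(1)}$, stably under such logarithmic factors, and that the minimax rate has exponent $\alpha$. The pairs which occur are exactly those for which $\frac32\le\alpha\le\beta$ and the interval $(\beta-1,\beta)$ contains no integer multiple of $\alpha$. Each pair is realized by a Hölder continuous signal for which, under an ergodicity condition, local asymptotic normality holds along the sequence. Changing only the signs of its Fourier coefficients raises the rate exponent from $\alpha$ to $\beta$.

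**MSC:** 62 F 12, 62 C 20, 60 J 60

&nbsp;

Let $P^\vartheta_n$ be the law of the solution of

$$d\xi_t=\big[S(t/\vartheta)+b(\xi_t)\big]\,dt+\sigma(\xi_t)\,dW_t,\qquad 0\le t\le n,\quad \xi_0=x_0. \tag{1}$$

The functions $b$, $\sigma$ and the $1$-periodic signal $S$ are known, and the period $\vartheta$ is to be estimated.

For a smooth signal in white noise, Ibragimov and Khasminskii [IH 81] proved local asymptotic normality (LAN) with local scale $n^{-3/2}$, and gave efficient estimators. Golubev [G 88] reached the same rate with unknown shape, and Serra [S 26] proved a Bernstein–von Mises theorem in that setting. For the ergodic diffusion (1), Höpfner and Kutoyants [HK 11] obtained LAN with scale $n^{-3/2}$ for $\mathcal C^2$ signals, and a change point limit experiment with scale $n^{-2}$ for signals with jumps. Holbach [H 16] added a shape parameter to the smooth case. For singularities of cusp type, see the survey of Dachian, Kordzakhia, Kutoyants and Novikov [DKKN 18] on location problems.

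These results suggest a way to improve on $n^{-3/2}$ and $n^{-2}$: take a rougher signal, compute its local scale, and estimate at that scale. We show that this always works, as far as exponents are concerned, for scales $n^{-\beta}$ with $\beta<\frac52$. We also determine all the ways in which it can fail for $\beta\ge\frac52$.

The following example shows the obstruction. Suppose that $S$ contains the group of harmonics

$$n^{-1/2}\sum_{j=0}^{2J}\tau_j\cos\big(2\pi(q+j)v\big),\qquad \tau_j:=1-\frac{|j-J|}{J}, \tag{2}$$

where $J$ grows slowly with $n$. At time $n$ this group has energy of order $J$, and it pushes the local scale below $1/(nq)$. Now accelerate time by the factor $1+1/q$. The harmonic $q+j$ moves to $q+j+1+j/q$, almost exactly onto its neighbour, which has almost the same amplitude. So the group does not register this change of period. If $q$ is slightly larger than $n^{3/2}$, a smooth part of the signal does not register it either. The error of any estimator then stays near $n^{-3/2}$, although the local scale is near $n^{-5/2}$. The amplitudes in (2) are close to $q^{-1/3}$, which accounts for the exponent $\frac13$.

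The function (2) is a train of pulses on a carrier, and the effect is a relative of the Doppler ambiguities of pulse trains in radar (Woodward [W 53]). We build analogues of (2) of every order, and prove an inequality which shows that they produce all possible losses in the exponent. We are not aware of an earlier result of this type.

Other losses are known for irregular models. Castillo and Cator [CC 11] found slower rates for the shift of an irregular signal when its shape is unknown. Compton and Valiant [CV 25] constructed location families, depending on the sample size, in which the two-point testing bound cannot be attained. Here the signal is known and does not depend on $n$, the parameter interval is fixed, and the loss comes from distant periods which cannot be told apart.

## 1. Main results

We assume throughout that $b$ and $\sigma$ are Lipschitz and, with the labels of [HK 11], that

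$$\textbf{(H1')}:\qquad 0<\sigma_-\le\sigma(\cdot)\le\sigma_+<\infty .$$

Only in theorem 1.3 c) do we use

$$\textbf{(H2)}:\qquad \text{for every }\vartheta,\ \text{the chain }(\xi_{k\vartheta})_k\text{ is positive Harris recurrent under }\vartheta .$$

Its invariant law is $\mu^\vartheta$, and $P^\vartheta_{s,t}$ are the transition probabilities of (1). The period belongs to a fixed interval $I=[\vartheta_1,\vartheta_2]$, $0<\vartheta_1<\vartheta_2<\infty$.

A *signal* is a real function $S$ with smallest period $1$ which is square integrable on $[0,1]$. Functions equal almost everywhere are identified. With $(c_k)_{k\in\mathbb Z}$ the Fourier coefficients of $S$, put

$$\Psi(u):=\sum_{k\in\mathbb Z}|c_k|^2\min(1,k^2u^2).$$

Up to absolute constants, this is the average of $\int_0^1|S(v+h)-S(v)|^2dv$ over $0\le h\le u$. In particular $\Psi(u)=O(u^{2H})$ if $S$ is Hölder continuous of order $H$. The function $\Psi$ is continuous, and strictly increasing until it reaches its maximum. For $0<x<n\max\Psi$ we define $\delta_n(x)$ by

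$$n\,\Psi\big(n\,\delta_n(x)\big)=x,$$

and call $\delta_n:=\delta_n(1)$ the *local scale*. For smooth signals, $\Psi(u)\asymp u^2$ as $u\to0$ and $\delta_n\asymp n^{-3/2}$. For the discontinuous signals of [HK 11], $\Psi(u)\asymp u$ and $\delta_n\asymp n^{-2}$.

The name is justified by the following bounds for the Kullback–Leibler divergence $\mathcal K$:

$$c\,n\Psi\big(n|\vartheta-\zeta|\big)-C\;\le\;\mathcal K(P_n^\vartheta,P_n^\zeta)\;\le\;C\,n\Psi\big(n|\vartheta-\zeta|\big). \tag{3}$$

For every signal they hold in the range $|\vartheta-\zeta|\le c\,n\delta_n$ (remark 2.6). The first theorem gives the exact smoothness which guarantees them on the whole parameter interval.

**1.1 Theorem:** a) If $\Psi(u)=O(u^{2/3})$, then (3) holds for all $\vartheta,\zeta\in I$ and all $n\ge2\vartheta_2$. Moreover there are estimators $T_n$ and a constant $C$ such that

$$\sup_{\vartheta\in I}P_n^\vartheta\big(|T_n-\vartheta|>\delta_n(C\log n)\big)\longrightarrow0\qquad(n\to\infty).$$

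b) Let $\omega$ be positive and nondecreasing on $(0,1]$, with $\omega(u)/u^{1/3}\to\infty$ as $u\to0$. There is a signal with modulus of continuity $O(\omega)$, and there are integers $n_i,q_i\to\infty$, such that for every $\vartheta>0$ and $\zeta_i:=\vartheta q_i/(q_i+1)$

$$\mathcal K(P^\vartheta_{n_i},P^{\zeta_i}_{n_i})\longrightarrow0,\qquad n_i\Psi\big(n_i|\vartheta-\zeta_i|\big)\longrightarrow\infty .$$

To describe what happens beyond this threshold, let $\mathcal N$ be an infinite set of positive integers. We say that $S$ has *local exponent* $\beta<\infty$ along $\mathcal N$ if

$$\delta_n(1)=n^{-\beta+o(1)}\quad\text{and}\quad\delta_n(\log^2n)=n^{-\beta+o(1)}\qquad(n\to\infty,\ n\in\mathcal N).$$

The second condition sets aside the logarithmic cost of searching among polynomially many parameter values. It is mild: if $\Psi(u)=O(u^h)$ for some $h>0$, the two scales differ by a factor $n^{o(1)}$ outside a set of integers of logarithmic density zero (remark 2.6). The *rate exponent* of $S$ along $\mathcal N$ is

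$$\alpha:=\sup\Big\{a:\ \text{there are estimators with }\sup_{\vartheta\in I}P_n^\vartheta\big(|T_n-\vartheta|>n^{-a}\big)\to0\text{ along }\mathcal N\Big\}.$$

**1.2 Theorem:** There exist a signal and a set $\mathcal N$ with rate exponent $\alpha$ and local exponent $\beta<\infty$ if and only if

$$\tfrac32\le\alpha\le\beta\qquad\text{and}\qquad R\alpha\notin(\beta-1,\beta)\quad\text{for all }R=1,2,\dots \tag{4}$$

Thus either $\alpha=\beta$, or $R\alpha+1\le\beta\le(R+1)\alpha$ for some integer $R\ge1$. For instance:

| local exponent $\beta$ | possible rate exponents $\alpha$ |
|---|---|
| $\frac32\le\beta<\frac52$ | $\{\beta\}$ |
| $\frac52$ | $\{\frac32,\frac52\}$ |
| $3$ | $[\frac32,2]\cup\{3\}$ |
| $4$ | $\{\frac32\}\cup[2,3]\cup\{4\}$ |

Theorem 1.1 a) and the necessity of (4) are proved in section 2. Sufficiency is contained in the next theorem, which also shows that the loss cannot be seen in the limit experiment.

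**1.3 Theorem:** Let $(\alpha,\beta)$ satisfy (4). There are a set $\mathcal N$ and two signals $S,\widetilde S$, whose Fourier coefficients agree up to sign, with the following properties.

a) Both signals have local exponent $\beta$ along $\mathcal N$. Both are Hölder continuous of every order $H<\frac1{2(\beta-1)}$.

b) Along $\mathcal N$, the rate exponent is $\alpha$ for $S$ and $\beta$ for $\widetilde S$. If $\alpha<\beta$, then for the signal $S$, every $a>\alpha$ and all estimators $T_n$,

$$\int_IP_n^\vartheta\big(|T_n-\vartheta|\le n^{-a}\big)\,d\vartheta\longrightarrow0\qquad\text{along }\mathcal N .$$

c) Take either signal, and assume that (H2) holds or that $\sigma$ is constant. Then LAN holds along $\mathcal N$ at every $\vartheta$: there are numbers $\mathcal I_n(\vartheta)\asymp\delta_n^{-2}$ such that, for bounded $(h_n)$ and $\zeta_n=\vartheta+h_n\mathcal I_n(\vartheta)^{-1/2}$,

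$$\log\frac{dP_n^{\zeta_n}}{dP_n^\vartheta}=h_n\Delta_n-\frac12h_n^2+o_{P_n^\vartheta}(1),$$

where $\Delta_n$ is asymptotically standard normal under $P_n^\vartheta$. For constant $\sigma$, the numbers $\mathcal I_n(\vartheta)$ are the same for both signals.

The range of Hölder exponents in a) is optimal up to its endpoint, since Hölder continuity of order $H$ forces $\beta\le1+\frac1{2H}$. The pair $(\frac32,\frac52)$ shows that the estimation statement in theorem 1.1 a) fails for every Hölder exponent below $\frac13$.

Subsequences are needed in theorem 1.3: a signal with a local exponent along all integers has $\alpha=\beta$ (remark 2.6). Nevertheless, the signs can matter at every large observation time.

**1.4 Theorem:** For every $\kappa>0$ there are Hölder continuous signals $S,\widetilde S$, whose Fourier coefficients agree up to sign, and numbers $r_n>0$ with the following properties as $n\to\infty$ through all integers. For $\widetilde S$, suitable estimators satisfy

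$$\sup_{\vartheta\in I}P_n^\vartheta\big(|T_n-\vartheta|>r_n\big)\longrightarrow0 .$$

For $S$, all estimators satisfy

$$\int_IP_n^\vartheta\big(|T_n-\vartheta|\le n^\kappa r_n\big)\,d\vartheta\longrightarrow0 .$$

Theorems 1.1 b), 1.3 and 1.4 are proved in section 3.

## 2. Proofs: a dilation inequality, application to attainable rates

Write $\|\cdot\|$ for the norm of $L^2[0,1]$, and $f_\vartheta(t):=S(t/\vartheta)$. For a $1$-periodic function $F$ put

$$d_n^F(\vartheta,\zeta)^2:=\int_0^n\big[F(t/\vartheta)-F(t/\zeta)\big]^2dt,\qquad d_n:=d_n^S .$$

We always take $n\ge2\vartheta_2$. Positive constants $c,C$ may change from line to line, and never depend on $n,\vartheta,\zeta$. We repeatedly use

$$\frac12\|F\|^2\le\frac1L\int_0^LF(v)^2dv\le2\|F\|^2\qquad(L\ge1). \tag{5}$$

Subtracting $\int_0^tf_\vartheta$ from $\xi_t$ turns (1) into an equation with Lipschitz coefficients, so (1) has a unique strong solution. By Girsanov's theorem, under $P_n^\vartheta$,

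$$\log\frac{dP_n^\zeta}{dP_n^\vartheta}=\int_0^n\frac{(f_\zeta-f_\vartheta)(t)}{\sigma(\xi_t)}\,dW_t-\frac12\int_0^n\frac{(f_\zeta-f_\vartheta)^2(t)}{\sigma^2(\xi_t)}\,dt . \tag{6}$$

Hence

$$\frac{d_n(\vartheta,\zeta)^2}{2\sigma_+^2}\le\mathcal K(P_n^\vartheta,P_n^\zeta)\le\frac{d_n(\vartheta,\zeta)^2}{2\sigma_-^2}. \tag{7}$$

We use two standard inequalities ([Ts 09, section 2.4]). The total variation distance of two laws is at most $(\mathcal K/2)^{1/2}$, and the two error probabilities of any test between them add up to at least $\frac12e^{-\mathcal K}$.

**2.1 Lemma:** With constants depending only on $I$, we have for $\vartheta,\zeta\in I$

$$d_n^F(\vartheta,\zeta)\le Cn^{1/2}\|F\|,\qquad d_n^F(\vartheta,\zeta)\le Cn^{3/2}|\vartheta-\zeta|\,\|F'\|,$$

the second bound for trigonometric polynomials $F$. Consequently $d_n(\vartheta,\zeta)^2\le Cn\Psi(n|\vartheta-\zeta|)$.

**Proof:** The first bound follows from (5). For the second, apply (5) to $\partial_\vartheta F(t/\vartheta)=-t\vartheta^{-2}F'(t/\vartheta)$ and integrate between $\vartheta$ and $\zeta$. Finally, use the second bound for the part of $S$ with frequencies $|k|\le1/(n|\vartheta-\zeta|)$, and the first for the rest. $\square$

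The next lemma is the source of the gaps in (4). If a periodic function is almost invariant under the dilation $1-\varepsilon$, it is almost invariant under translations by multiples of $\varepsilon$. An argument of this kind localizes the frequency in [S 26, proposition 2]. The point here is that it can be iterated, which yields translations by multiples of $\varepsilon^2,\varepsilon^3,\dots$ Write $\langle x\rangle$ for the distance from $x$ to $\mathbb Z$.

**2.2 Lemma:** Let $\vartheta<\zeta$ in $I$ and $\varepsilon:=1-\vartheta/\zeta$, so that $\varepsilon\asymp|\vartheta-\zeta|$. For every integer $R\ge1$,

$$d_n(\vartheta,\zeta)^2\;\ge\;c\,9^{-R}\,n\sum_k|c_k|^2\min\big(1,n^2\langle k\varepsilon^R\rangle^2\big)\;\ge\;c\,9^{-R}\,n\big[\Psi(n\varepsilon^R)-\Psi(2\varepsilon^R)\big], \tag{8}$$

where $c$ depends only on $I$. With a constant depending also on $S$,

$$d_n(\vartheta,\zeta)^2\ge c\min(n,n^3\varepsilon^2). \tag{9}$$

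**Proof:** 1) Put $d:=d_n(\vartheta,\zeta)$, $\rho:=1-\varepsilon$, $L:=n/(2\vartheta)$, and

$$\nu(h):=\|S(\cdot+h)-S\|=\Big(4\sum_k|c_k|^2\sin^2(\pi kh)\Big)^{1/2}.$$

The function $\nu$ is even, subadditive and continuous. It vanishes exactly on $\mathbb Z$. For $g(v):=S(v)-S(\rho v)$ we have $\int_0^{2L}g^2=d^2/\vartheta$, and

$$S(\rho v+\rho h)-S(\rho v)=\big[S(v+h)-S(v)\big]-g(v+h)+g(v).$$

Let $0\le h\le L$, and take root mean squares over $v\in[0,L]$. Since $\rho L=n/(2\zeta)\ge1$, (5) gives

$$\frac{\nu(\rho h)}{\sqrt2}\le\sqrt2\,\nu(h)+\frac{2\sqrt2\,d}{\sqrt n}.$$

As $\varepsilon h=h-\rho h$, it follows that

$$\nu(\varepsilon h)\le3\nu(h)+4d/\sqrt n\qquad(0\le h\le L). \tag{10}$$

Start from an integer $h=j$, where $\nu(j)=0$, and apply (10) $R$ times. This gives

$$\nu(\varepsilon^Rj)\le2\cdot3^R\,d/\sqrt n\qquad(j=0,1,\dots,\lfloor L\rfloor). \tag{11}$$

2) For integers $m\ge2$ and real $x$,

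$$\frac1m\sum_{j=0}^{m-1}\sin^2(\pi jx)\ge c\min(1,m^2\langle x\rangle^2).$$

Indeed, if $\langle x\rangle\ge1/m$, then $|\frac1m\sum_je^{2\pi ijx}|\le\frac12$, and the average is at least $\frac14$. Otherwise use $\sin^2(\pi jx)\ge4j^2\langle x\rangle^2$ for $j\le m/2$.

Square (11) and average over $j$, with $m=\lfloor L\rfloor+1\ge n/(2\vartheta_2)$. This proves the first inequality in (8). For the second, note that $\langle k\varepsilon^R\rangle=|k|\varepsilon^R$ when $2|k|\varepsilon^R\le1$. The sum of $|c_k|^2$ over all other $k$ is at most $\Psi(2\varepsilon^R)$.

3) Fix $k_0\ge1$ with $c_{k_0}\ne0$. If $\varepsilon\le1/(2k_0)$, the term $k=k_0$ in (8), with $R=1$, gives (9). Otherwise $\varepsilon$ lies in $[1/(2k_0),1-\vartheta_1/\vartheta_2]$, where $\nu$ is bounded away from zero. Then (10) with $h=1$ gives $d^2\ge cn$. $\square$

We estimate by least squares on a net, as in the work of Le Cam [L 73] and Birgé [B 83]. Suppose that $\delta_n\ge n^{-D}$ for a fixed $D$. Choose $\Gamma_n\subset I$ with at most $Cn^D$ points, such that every $\vartheta\in I$ has a point $\vartheta^\circ\in\Gamma_n$ within distance $n^{-D}$. Lemma 2.1 gives $d_n(\vartheta,\vartheta^\circ)\le C$. Put

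$$Y_t:=\xi_t-\int_0^tb(\xi_s)\,ds,\qquad Z(\zeta):=\int_0^nf_\zeta\,dY-\frac12\int_0^nf_\zeta^2\,dt .$$

For nonempty $\Gamma\subset\Gamma_n$, let $T(\Gamma)$ be the smallest maximizer of $Z$ on $\Gamma$. Put $T(\emptyset):=\vartheta_1$.

**2.3 Lemma:** Assume $\delta_n\ge n^{-D}$. For every $\vartheta\in I$, with $P_n^\vartheta$-probability at least $1-C/n$,

$$d_n\big(T(\Gamma),\vartheta\big)^2\le C\log n\quad\text{simultaneously for all }\Gamma\subset\Gamma_n\text{ which contain }\vartheta^\circ .$$

**Proof:** We have $Z(\zeta)-Z(\vartheta)=M(\zeta)-\frac12d_n(\zeta,\vartheta)^2$, where $M(\zeta):=\int_0^n(f_\zeta-f_\vartheta)\sigma(\xi)\,dW$. The bracket of this martingale is at most $\sigma_+^2d_n(\zeta,\vartheta)^2$. Put $x:=\sigma_+\sqrt{2(D+1)\log n}$. By the exponential inequality for continuous martingales and a union bound, with probability at least $1-C/n$,

$$|M(\zeta)|\le x\,d_n(\zeta,\vartheta)\qquad\text{for all }\zeta\in\Gamma_n.$$

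On this event write $d=d_n(T(\Gamma),\vartheta)$ and $d_\circ=d_n(\vartheta^\circ,\vartheta)$. The inequality $Z(T(\Gamma))\ge Z(\vartheta^\circ)$ yields $xd-\frac12d^2\ge-xd_\circ-\frac12d_\circ^2$. Hence $d\le d_\circ+2x$. $\square$

**2.4 Proof of theorem 1.1 a):** The upper bound in (3) follows from (7) and lemma 2.1. By (8) with $R=1$ and the assumption on $\Psi$,

$$n\Psi(n\varepsilon)\le Cd_n(\vartheta,\zeta)^2+Cn\varepsilon^{2/3}.$$

By (9),

$$n\varepsilon^{2/3}=(n^3\varepsilon^2)^{1/3}\le1+\min(n,n^3\varepsilon^2)\le1+Cd_n(\vartheta,\zeta)^2 .$$

Since $\Psi(su)\ge\min(1,s^2)\Psi(u)$ for $s>0$, we may replace $\varepsilon$ by $|\vartheta-\zeta|$. This proves (3).

The assumption also gives $\delta_n\ge cn^{-5/2}$, so lemma 2.3 applies with $D=3$ for large $n$. By (3) and (7), the estimator $T_n=T(\Gamma_n)$ satisfies $n\Psi(n|T_n-\vartheta|)\le C\log n$ with probability at least $1-C/n$. This is the assertion. $\square$

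**2.5 Proof of necessity in theorem 1.2:** All limits are taken along $\mathcal N$. Lemma 2.3 applies with $D=\beta+1$.

1) By (9), the error of $T(\Gamma_n)$ is at most $Cn^{-3/2}\sqrt{\log n}$, with probability tending to one uniformly on $I$. Thus $\alpha\ge\frac32$.

If $a>\beta$, then $3n^{-a}\le\delta_n$ for large $n$. Two parameters at distance $3n^{-a}$ therefore have bounded divergence, and cannot be tested against each other with vanishing errors. Thus $\alpha\le\beta$.

2) Suppose that $\beta-1<R\alpha<\beta$ for some integer $R\ge1$. Choose $0<a'<\alpha<a''$ with

$$Ra''<\beta<Ra'+1 .$$

Consider parameters with $n^{-a''}\le|\vartheta-\zeta|\le3n^{-a'}$. For large $n$, the number $\varepsilon$ of lemma 2.2 satisfies

$$\varepsilon^R\ge cn^{-Ra''}\ge\delta_n(\log^2n),\qquad 2\varepsilon^R/n\le Cn^{-Ra'-1}\le\delta_n(1).$$

Hence $n\Psi(n\varepsilon^R)\ge\log^2n$ and $n\Psi(2\varepsilon^R)\le1$. From (8) we obtain

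$$d_n(\vartheta,\zeta)^2\ge c\log^2n\qquad\text{whenever }n^{-a''}\le|\vartheta-\zeta|\le3n^{-a'}. \tag{12}$$

3) As $a'<\alpha$, there are estimators $T_n'$ whose error is at most $n^{-a'}$, with probability tending to one uniformly on $I$. Put

$$T_n'':=T\big(\{\zeta\in\Gamma_n:\ |\zeta-T_n'|\le2n^{-a'}\}\big).$$

With probability tending to one uniformly, the set in braces contains $\vartheta^\circ$, we have $|T_n''-\vartheta|\le3n^{-a'}$, and lemma 2.3 gives $d_n(T_n'',\vartheta)^2\le C\log n$. By (12) this forces $|T_n''-\vartheta|<n^{-a''}$, contrary to $a''>\alpha$. $\square$

**2.6 Remark:** We verify three statements made in section 1.

i) If $2\varepsilon\le n\delta_n$, then $n\Psi(2\varepsilon)\le1$. So (7), (8) with $R=1$, and lemma 2.1 give (3) for every signal in the range $|\vartheta-\zeta|\le cn\delta_n$.

ii) Let $\Psi(u)=O(u^h)$. The function $g(s):=-\log\Psi^{-1}(e^{-s})$ is increasing and $O(s)$. With $s=\log n$,

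$$\log\big[\delta_n(\log^2n)/\delta_n(1)\big]=g(s)-g(s-2\log s).$$

By telescoping, the sum of $g(j+1)-g(j-\lceil3\log L\rceil)$ over the integers $j\in[L,2L]$ is $O(L\log L)$. Therefore the displayed difference is at most $\sqrt L$ on all but $O(\sqrt L\log L)$ of the unit intervals in $[L,2L]$. The exceptional $n$ have logarithmic density zero.

iii) If $S$ has local exponent $\beta$ along all integers, then $\Psi(u)=u^{1/(\beta-1)+o(1)}$. Let $\frac54<a<\beta$. Uniformly for $n^{-a}\le|\vartheta-\zeta|\le n^{-5/4}$ we have $\Psi(2\varepsilon)=o(\Psi(n\varepsilon))$, so (8) bounds $d_n^2$ below by a positive power of $n$. By (9), such a bound also holds at larger distances. Lemma 2.3 then gives $\alpha\ge a$. Hence $\alpha=\beta$.

## 3. Proofs: chains of harmonics, application to lower bounds

For an integer $q\ge1$ put

$$e_n(F,q):=\sup_{\vartheta\in I}d_n^F\Big(\vartheta,\frac{q}{q+1}\vartheta\Big).$$

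This is a seminorm in $F$. Lemma 2.1, applied on $[\vartheta_1/2,\vartheta_2]$, gives

$$e_n(F,q)\le Cn^{1/2}\|F\|,\qquad e_n(F,q)\le Cn^{3/2}\|F'\|/q. \tag{13}$$

**3.1 Lemma:** Suppose that $q_n\to\infty$, $e_n(S,q_n)\to0$ and $r_nq_n\to0$ along $\mathcal N$. Then all estimators satisfy

$$\int_IP_n^\vartheta(|T_n-\vartheta|\le r_n)\,d\vartheta\longrightarrow0\qquad\text{along }\mathcal N.$$

**Proof:** Write $\pi_n(\vartheta)$ for the integrand, put $\rho:=q_n/(q_n+1)$, and fix an integer $L$. For $\vartheta\in[\vartheta_1\rho^{-L},\vartheta_2]$ and large $n$, the points $\vartheta\rho^j$, $0\le j<L$, lie in $I$ and are more than $2r_n$ apart. The events $\{|T_n-\vartheta\rho^j|\le r_n\}$ are thus disjoint. By (7), the corresponding laws are within total variation distance $CLe_n(S,q_n)$ of $P_n^\vartheta$. Hence

$$\sum_{j<L}\pi_n(\vartheta\rho^j)\le1+CL^2e_n(S,q_n).$$

Integrate over $\vartheta$. Since $\rho\to1$, we get $L\limsup\int_I\pi_n\le\vartheta_2-\vartheta_1$. Now let $L\to\infty$. $\square$

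**3.2 Lemma:** a) Let $F(v)=\sum_k\gamma_k\cos(2\pi kv)$ be a finite sum. Assign to each of its frequencies an integer $\varphi(k)$ with $|(1+\frac1q)k-\varphi(k)|\le\eta$, and put $F^\varphi(v):=\sum_k\gamma_k\cos(2\pi\varphi(k)v)$. Then

$$e_n(F,q)\le Cn^{1/2}\Big(n\eta\sum_k|\gamma_k|+\|F^\varphi-F\|\Big).$$

b) For positive integers $R,m,J$ and $q\ge4J$, with $\tau_j$ as in (2), define

$$k_j:=m\sum_{r=0}^R\binom jrq^{R-r},\qquad Q_{q,R,m,J}(v):=\sum_{j=0}^{2J}\tau_j\cos(2\pi k_jv).$$

The frequencies $k_0<\dots<k_{2J}$ lie in $[mq^R,2mq^R]$. We have $\sum\tau_j=J$ and $\frac23J\le\sum\tau_j^2\le J$, and

$$e_n\big(n^{-1/2}Q_{q,R,m,J},\,q\big)\le C\Big(\frac{nm(2J)^{R+1}}q+\frac1{\sqrt J}\Big). \tag{14}$$

The constants depend only on $I$.

**Proof:** a) For $v\ge0$ we have $|F((1+\frac1q)v)-F^\varphi(v)|\le2\pi\eta v\sum|\gamma_k|$. Use this for $v=t/\vartheta$, and apply (5) to $F^\varphi-F$.

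b) The $k_j$ increase strictly, and $mq^R\le k_j\le mq^R(1+1/q)^{2J}\le2mq^R$. Direct summation gives $\sum\tau_j=J$ and $\sum\tau_j^2=(2J^2+1)/(3J)$. Pascal's rule yields

$$k_{j+1}-k_j=m\sum_{r=0}^{R-1}\binom jrq^{R-r-1},\qquad\text{hence}\qquad\Big(1+\frac1q\Big)k_j-k_{j+1}=\frac mq\binom jR .$$

Apply a) with $\varphi(k_j)=k_{j+1}$ and $\eta=m(2J)^R/q$. Since $\tau_0=\tau_{2J}=0$,

$$\|Q^\varphi-Q\|^2=\frac12\sum_{j=1}^{2J}(\tau_j-\tau_{j-1})^2=\frac1J .\qquad\square$$

Random signs destroy this near invariance. We use Talagrand's inequality [T 96, theorem 6.6] in the following form. Let $X$ be a convex function of independent uniform signs, with Euclidean Lipschitz constant $\Lambda$. Then

$$P\big(|X-\operatorname{med}X|\ge x\big)\le4\exp\big(-x^2/(16\Lambda^2)\big). \tag{15}$$

Integration gives $E(X-\operatorname{med}X)^2\le64\Lambda^2$. For $X\ge0$ it follows that $\operatorname{med}X\ge(EX^2)^{1/2}-8\Lambda$.

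**3.3 Lemma:** Consider a signal $\sum_{k\ge1}\gamma_k\cos(2\pi kv)$ with $\gamma_1\ne0$ and $\sum k^H|\gamma_k|<\infty$ for some $0<H\le1$. Let $(n_i)$ be strictly increasing integers, and let $E_i\subset[K_i,\infty)$, $K_i\ge1$, be disjoint finite sets of integers. Assume that for large $i$

$$\sum_{k\in E_i}\gamma_k^2\;\ge\;\log^2n_i\cdot\max\Big(\frac1{n_i},\ \max_{k\in E_i}\gamma_k^2\Big). \tag{16}$$

Multiply the $\gamma_k$, $k\in\bigcup_iE_i$, by independent uniform signs $s_k$. For almost every choice of signs, the resulting signal admits estimators with

$$\sup_{\vartheta\in I}P^\vartheta_{n_i}\Big(|T_{n_i}-\vartheta|>\frac2{n_iK_i}\Big)\longrightarrow0 .$$

**Proof:** 1) The function $\Psi$ does not depend on the signs, and $\Psi(u)=O(u^{2H})$. So lemma 2.3 applies with a deterministic $D$ and deterministic nets. Drop the index $i$. By (16), $n\Psi(1/K)\ge1$ for large $i$, and therefore $n^{-D}\le\delta_n\le1/(nK)$.

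2) Fix $\vartheta,\zeta\in\Gamma_n$ with $|\vartheta-\zeta|\ge1/(nK)$. Put $g_k(t):=\cos(2\pi kt/\vartheta)-\cos(2\pi kt/\zeta)$. For $k\in E$, the number $y:=2\pi kn|1/\vartheta-1/\zeta|$ is at least $2\pi/\vartheta_2^2$. Thus, for large $n$,

$$\int_0^ng_k^2\,dt=n\Big(1-\frac{\sin y}y\Big)+O(1)\ge cn .$$

Condition on the signs outside $E$. Then $X:=d_n(\vartheta,\zeta)$ is the $L^2[0,n]$-norm of $g+\sum_{k\in E}s_k\gamma_kg_k$ for a fixed function $g$. It is convex in $(s_k)_{k\in E}$.

Put $V:=n\sum_{k\in E}\gamma_k^2\ge\log^2n$. The second moment of $X$ is at least $cV$. By lemma 2.1 and (16), its Lipschitz constant satisfies

$$\Lambda^2\le Cn\max_{k\in E}\gamma_k^2\le CV/\log^2n .$$

Now (15) shows, for suitable $c',c''>0$ and large $n$, that the event $X^2\le c'\log^2n$ has probability at most $4\exp(-c''\log^2n)$.

3) There are at most $Cn^{2D}$ pairs in $\Gamma_n$. By the Borel–Cantelli lemma, almost surely for all large $i$, every pair in $\Gamma_n$ at distance at least $1/(nK)$ has $d_n^2>c'\log^2n$. Fix such signs. On the event of lemma 2.3 we have $d_n(T(\Gamma_n),\vartheta^\circ)^2\le C\log n$, and so $|T(\Gamma_n)-\vartheta^\circ|<1/(nK)$. Also $|\vartheta^\circ-\vartheta|\le1/(nK)$ by step 1). $\square$

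Each signal below is the sum of $\cos(2\pi v)$ and a sequence of trigonometric polynomials with disjoint sets of frequencies. We call these polynomials *stages*, and write $G_i$ for the partial sum up to and including stage $i$.

**3.4 Proof of theorem 1.1 b):** Given $G_{i-1}$, put $M_i:=i\|G_{i-1}'\|\ge1$. For an integer $n_i$ still to be chosen, put

$$q_i:=\lceil M_in_i^{3/2}\rceil,\qquad B_i:=n_i^{-1/2}Q_{q_i,1,1,i}.$$

Stage $i$ is $B_i$. For $0<u\le1$,

$$\sup_v|B_i(v+u)-B_i(v)|\le4\pi i\,n_i^{-1/2}\min(1,q_iu)\le C_i\,q_i^{-1/3}\min(1,q_iu)\le C_i\min(u,1/q_i)^{1/3},$$

where $C_i$ does not depend on $n_i$. By the assumptions on $\omega$, the last expression is at most $2^{-i}\omega(u)$ for all $u\in(0,1]$ once $n_i$ is large.

Choose $n_i\ge i^5$ so large that this holds, that $q_i\ge4i$ exceeds all earlier frequencies, and that $n_i>n_{i-1}$ and $\|B_i\|\le2^{-i}/n_{i-1}$ (with $n_0:=1$). Then $S$ has modulus of continuity $O(\omega)$, and $\|S-G_i\|\le1/n_i$.

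Apply (13) to $G_{i-1}$ and to $S-G_i$, and (14) to $B_i$. This gives

$$e_{n_i}(S,q_i)\le C\big(i^{-1}+n_i^{-1/2}+i^2n_i^{-1/2}+i^{-1/2}\big)\longrightarrow0 .$$

The construction does not depend on $I$, so by (7) the divergence tends to zero for every $\vartheta>0$. On the other hand, $q_in_i|\vartheta-\zeta_i|\ge1$ for large $i$. Therefore $n_i\Psi(n_i|\vartheta-\zeta_i|)\ge n_i\|B_i\|^2\ge i/3$. $\square$

**3.5 Proof of theorem 1.3:** 1) We first define one stage. For a large integer $n$ put

$$J:=\lceil\log^3n\rceil,\qquad p:=\lceil n^{\alpha-1}\rceil,\qquad A(v):=n^{-1/2}\sum_{j=1}^J\pm\cos\big(2\pi(p+j)v\big).$$

The signs are chosen in step 3). If $\alpha=\beta$, put $B:=0$ and $K:=p$. If $\alpha<\beta$, let $R\ge1$ be the largest integer with $R\alpha<\beta$. By (4), $R\alpha+1\le\beta\le(R+1)\alpha$. Put

$$m:=\lceil n^{\beta-1-R\alpha}\rceil\le2n^{\alpha-1},\qquad q:=\lceil n^\alpha J^{R+2}\rceil,\qquad K:=mq^R,\qquad B:=n^{-1/2}Q_{q,R,m,J}.$$

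In both cases $K=n^{\beta-1+o(1)}$ and $K^2\ge n$. For large $n$, the frequencies of $A$ lie in $[p,2p]$ and those of $B$ in $[K,2K]$, with $2p<K$ if $B\ne0$.

Let stage $i$ be the polynomial $A_i+B_i$ belonging to $n=n_i$, and let $\mathcal N:=\{n_i\}$. Choose $n_i$ increasing so fast that

$$n_i\ge2^i,\qquad p_i>2K_{i-1},\qquad\|G_{i-1}'\|\le\log n_i,\qquad\|S-G_i\|\le1/n_i. \tag{17}$$

The last condition is arranged as in 3.4. None of these conditions involves the signs of the coefficients. From now on we drop the index $i$ where possible.

2) We prove a), for any choice of signs. The contribution of a stage to $\sum k^H|\gamma_k|$ is at most

$$2Jn^{-1/2}(2K)^H=n^{H(\beta-1)-1/2+o(1)}.$$

This is summable over the stages if $H<\frac1{2(\beta-1)}$, which proves Hölder continuity. By (17) we have $\|G'\|^2\asymp K^2J/n$, and

$$n\Psi(n\delta)=\frac{n^3\delta^2\|G'\|^2}{4\pi^2}+O(1/n)\qquad\text{if }2Kn\delta\le1 .$$

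Since $\log^2n=o(J)$, it follows that

$$\delta_n(x)\asymp\frac{\sqrt x}{n^{3/2}\|G'\|}\asymp\frac1{nK}\sqrt{\frac xJ}\qquad(1\le x\le\log^2n). \tag{18}$$

Thus the local exponent is $\beta$.

3) We prove b). Condition (16) holds for the frequencies of the $A_i$. By lemma 3.3 we can fix their signs so that accuracy $2/(np)\le2n^{-\alpha}$ is attained. This defines $S$. If $\alpha=\beta$, take $\widetilde S=S$; then step 1) of 2.5 completes the proof of b).

Let $\alpha<\beta$. Condition (16) also holds for the frequencies of the $B_i$. A second application of lemma 3.3 changes their signs and yields a signal $\widetilde S$ with accuracy $2/(nK)=n^{-\beta+o(1)}$. By step 1) of 2.5, its rate exponent equals $\beta$.

For $S$, the bounds (13), (14) and (17) give

$$\begin{aligned}
e_n(G_{i-1},q)&\le Cn^{3/2}q^{-1}\log n\le C/J,\\
e_n(A_i,q)&\le Cn^{3/2}q^{-1}\,p\sqrt{J/n}\le C/J,\\
e_n(B_i,q)&\le C\big(n^\alpha J^{R+1}q^{-1}+J^{-1/2}\big)\le CJ^{-1/2},\\
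e_n(S-G_i,q)&\le Cn^{-1/2}.
\end{aligned}$$

The first line uses $\alpha\ge\frac32$, and the third uses $m\le2n^{\alpha-1}$. Hence $e_n(S,q)\to0$. As $q=n^{\alpha+o(1)}$, lemma 3.1 applies with $r_n=n^{-a}$ for every $a>\alpha$. This proves b).

4) We prove c). Fix $\vartheta$ and either of the two signals. Put $w(v):=[\mu^\vartheta P^\vartheta_{0,v\vartheta}](\sigma^{-2})$, or $w:=\sigma^{-2}$ if $\sigma$ is constant. Then $\sigma_+^{-2}\le w\le\sigma_-^{-2}$. Define

$$\mathcal I_n:=\frac{n^3}{3\vartheta^4}\int_0^1G'(v)^2w(v)\,dv,\qquad g_n(t):=-\mathcal I_n^{-1/2}\,\frac t{\vartheta^2}\,G'(t/\vartheta).$$

By (18), $\mathcal I_n\asymp\delta_n^{-2}\asymp n^2K^2J$. For constant $\sigma$, the number $\mathcal I_n$ does not depend on the signs.

Since $\|G''\|\le4\pi K\|G'\|$, the second derivative of $G(t/\zeta)$ in $\zeta$ has $L^2[0,n]$-norm at most $Cn^{5/2}K\|G'\|$, for $\zeta$ near $\vartheta$. Taylor's formula and (17) give

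$$\big\|f_{\zeta_n}-f_\vartheta-h_ng_n\big\|_{L^2[0,n]}\le Cn^{-1/2}+C\,\mathcal I_n^{-1}n^{5/2}K\|G'\|\le CJ^{-1/2}\longrightarrow0 .$$

The norms $\|g_n\|_{L^2[0,n]}$ are bounded. Put $\Delta_n:=\int_0^ng_n(t)\sigma(\xi_t)^{-1}dW_t$. By (6) and the central limit theorem for continuous martingales, it remains to show that

$$\int_0^n\frac{g_n(t)^2}{\sigma^2(\xi_t)}\,dt\longrightarrow1\qquad\text{in probability}. \tag{19}$$

5) Put $X_k(v):=\sigma^{-2}(\xi_{(k+v)\vartheta})$ for $0\le v\le1$. We claim that almost surely

$$\sup_{0\le v\le1}\Big|\frac1L\sum_{k<L}X_k(v)-w(v)\Big|\longrightarrow0\qquad(L\to\infty). \tag{20}$$

For constant $\sigma$ this is trivial. Under (H2) we use [HK 10, theorem 2.1], see also [HK 11, section 2]. It states that the averages of a bounded measurable functional of the segments $(\xi_{k\vartheta+s})_{0\le s\le\vartheta}$ converge almost surely to its mean under the invariant law on $C[0,\vartheta]$. The marginal of this law at time $s$ is $\mu^\vartheta P^\vartheta_{0,s}$.

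Apply this result to the supremum and the infimum of $X_k$ on each cell of a finite partition of $[0,1]$. The upper limit in (20) is then at most the invariant mean of the largest oscillation on a cell. Paths are continuous and $\sigma^{-2}$ is bounded and continuous, so this mean tends to zero with the mesh. This proves (20).

Summation by parts now gives, almost surely and uniformly in $v$,

$$\sum_{k\ge0:\ k+v\le n/\vartheta}(k+v)^2X_k(v)=\frac{n^3}{3\vartheta^3}\big(w(v)+o(1)\big).$$

The integral in (19) is obtained by multiplying the left side by $G'(v)^2/(\vartheta\,\mathcal I_n)$ and integrating over $[0,1]$. It therefore tends to $1$. This completes the proof of theorem 1.3, and with it that of theorem 1.2. $\square$

To keep the loss at all observation times, we let each stage be almost invariant under two dilations. Consecutive stages share one of them.

**3.6 Proof of theorem 1.4:** 1) Fix an integer $M\ge\max(2,2\kappa)$. Put

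$$n_i:=2^{\lfloor1.1^i\rfloor},\qquad q_i:=n_i^{20M},\qquad K_i:=n_i^{21M},\qquad J_i:=\lceil n_i^{0.2}\rceil ,$$

so that $n_{i+1}=n_i^{1.1+o(1)}$. For $i\ge i_0$, with $i_0$ large and the weights $\tau$ formed with $J=J_i$, let stage $i$ be

$$B_i(v):=n_i^{-0.68}\sum_{j,l=0}^{2J_i}\tau_j\tau_l\cos\Big(2\pi K_i\Big(1+\frac j{q_i}+\frac l{q_{i-1}}\Big)v\Big).$$

The frequencies are integers, because $q_{i-1}\le q_i\le K_i$ are powers of two. They are distinct because $q_i/q_{i-1}>2J_i+1$. They lie in $[K_i,2K_i]$, and $2K_i<K_{i+1}$.

The coefficients of $B_i$ have sum $n_i^{-0.28+o(1)}$, sum of squares $n_i^{-0.96+o(1)}$, and largest square $n_i^{-1.36}$. Hence the resulting signal $S$ satisfies $\sum k^H|\gamma_k|<\infty$ with $H=1/(100M)$, and (16) holds.

Lemma 3.3 yields a signal $\widetilde S$ with accuracy $1/K_i$ at time $n_i$. For $n_i\le n<n_{i+1}$ put $r_n:=1/K_i$, and use only the observations up to time $n_i$. This proves the first assertion.

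2) We show that $e_n(S,q_i)\to0$, uniformly for $n_i\le n<n_{i+1}$. By (13), and since $M\ge2$,

$$\begin{aligned}
e_n(G_{i-1},q_i)&\le Cn_{i+1}^{3/2}K_{i-1}/q_i=n_i^{1.65-10M/11+o(1)}\longrightarrow0,\\
e_n(S-G_{i+1},q_i)&\le n_{i+1}^{1/2}\,n_{i+2}^{-0.48+o(1)}=n_{i+1}^{-0.028+o(1)}\longrightarrow0 .
\end{aligned}$$

The stages $B_r$ with $r\in\{i,i+1\}$ remain. Apply lemma 3.2 a) with $\varphi(k):=k+K_r/q_i$. This map raises $j$ by one if $r=i$, and raises $l$ by one if $r=i+1$. In both cases

$$\|B_r^\varphi-B_r\|^2=n_r^{-1.36}\,\frac1{J_r}\sum_j\tau_j^2\le n_i^{-1.36}.$$

For large $i$, every frequency $k$ of $B_r$ satisfies

$$\Big|\Big(1+\frac1{q_i}\Big)k-\varphi(k)\Big|=\frac{k-K_r}{q_i}\le\frac{4J_rK_r}{q_{r-1}q_i}\le n_i^{-16M}.$$

Consequently

$$e_n(B_r,q_i)\le C\big(n_{i+1}^{3/2}n_i^{-16M}+n_{i+1}^{1/2}n_i^{-0.68}\big)\longrightarrow0 .$$

3) For $n_i\le n<n_{i+1}$ we have $n^\kappa r_nq_i\le n_i^{1.1\kappa-M+o(1)}\to0$. Lemma 3.1, applied along all integers with radius $n^\kappa r_n$, gives the second assertion. $\square$

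## References

[B 83] Birgé, L.: Approximation dans les espaces métriques et théorie de l'estimation. Z. Wahrscheinlichkeitstheor. Verw. Geb. **65**, 181–237 (1983).

[CC 11] Castillo, I., Cator, E.: Semiparametric shift estimation based on the cumulated periodogram for non-regular functions. Electron. J. Statist. **5** (2011).

[CV 25] Compton, S., Valiant, G.: Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

[DKKN 18] Dachian, S., Kordzakhia, N., Kutoyants, Y., Novikov, A.: Estimation of cusp location of stochastic processes: a survey. Statist. Inference Stoch. Proc. **21** (2018).

[G 88] Golubev, G.: Estimating the period of a signal of unknown shape corrupted by white noise. Problems Inform. Transmission **24**, 38–52 (1988).

[H 16] Holbach, S.: Local asymptotic normality for shape and periodicity in the drift of a time inhomogeneous diffusion. arXiv:1610.04093.

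[HK 10] Höpfner, R., Kutoyants, Y.: Estimating discontinuous periodic signals in a time inhomogeneous diffusion. Statist. Inference Stoch. Proc. **13**, 193–230 (2010).

[HK 11] Höpfner, R., Kutoyants, Y.: Estimating a periodicity parameter in the drift of a time inhomogeneous diffusion. Math. Methods Statist. **20**, 58–74 (2011). arXiv:1010.5105.

[IH 81] Ibragimov, I., Has'minskii, R.: Statistical estimation. Springer 1981.

[L 73] Le Cam, L.: Convergence of estimates under dimensionality restrictions. Ann. Statist. **1**, 38–53 (1973).

[S 26] Serra, P.: A semi-parametric Bernstein–von Mises theorem at rate $n^{-3/2}$ for frequency estimation. arXiv:2611.00821.

[T 96] Talagrand, M.: A new look at independence. Ann. Probab. **24**, 1–34 (1996).

[Ts 09] Tsybakov, A.: Introduction to nonparametric estimation. Springer 2009.

[W 53] Woodward, P.: Probability and information theory, with applications to radar. Pergamon 1953.
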